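# Width-Bounded Verification of Database-Driven Systems with Stratified Bulk Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdulla, Aiswarya, Atig, Montali and Rezine proved that database manipulating systems (DMS) can be model checked against the logic MSO-FO when every action modifies only the $b$ most recently added values. We extend this theorem to systems whose actions rewrite whole relations in one step. The updates must be *stratified*: the update of a relation reads relations of its own level without quantifiers, and relations of lower levels through arbitrary monadic second-order queries. Instead of recency we bound the *width* of a run. This is the tree-width of a graph recording the order of the steps, the values passed to each step, and the initial database. Later databases may have unbounded tree-width. We prove that width-bounded model checking of stratified systems is decidable, with set quantifiers over both time and data, and without fixing the initial database. In particular, a bound on the most recently *accessed* values gives decidability, which answers a question of Abdulla et al. Neither hypothesis can be dropped. Without stratification the problem is undecidable at width 1. From a fixed initial configuration, every set of runs of unbounded width has an undecidable theory.

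## 1 Introduction

A data-aware business process reads and updates a relational database while it receives new values from its environment. Its state space is infinite, and even reachability is undecidable in simple models. Decidability results therefore restrict the use of data. One line of work keeps the large database read-only and limits the working memory [11]. Another allows updates but bounds the size of every reachable database [5].

Abdulla, Aiswarya, Atig, Montali and Rezine [1] restricted the runs instead. In their *database manipulating systems* (DMS), an action tests a first-order guard, and then deletes and inserts a fixed number of tuples. A run is $b$-recency-bounded if all action parameters are among the $b$ most recently added values of the active domain. Their main theorem states that one can decide whether all such runs satisfy a given sentence of MSO-FO, a logic with monadic quantifiers over time and first-order quantifiers over data. They asked whether "most recently accessed" can replace "most recently added". They also proposed studying unknown initial databases.

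Recency excludes two common kinds of behaviour. A process cannot serve an arbitrarily long batch of requests in order of arrival, because the first request is too old. It also cannot perform an unbounded bulk operation, such as moving all pending products into a new order. Bulk operations are simulated by loops in [1, Appendix F.4], but the recency bound needed by the loop grows with the number of values affected.

In this paper we allow both. An action of a *bulk DMS* redefines every relation by a formula, so one step may change arbitrarily many tuples of any age. We require the formulae to be *stratified*, which all quantifier-free formulae are. We then consider the graph that joins each step of a run to the next step and to the values of its variables, and that also contains the initial database. Its tree-width is the *width* of the run. Values that are changed only in bulk contribute no edges.

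Our main result is that *width-bounded model checking of stratified bulk DMS is decidable* (Theorem 5.1). Guards may be monadic second-order, specifications may quantify over sets of data values, and all initial databases compatible with the width bound are covered at once. Bounded recency implies bounded width, whether recency refers to creation or to access. So we recover the theorem of [1] and answer the question above (Corollary 5.4).

Both hypotheses are needed. One existential quantifier per update, used against the stratification, causes undecidability at width 1 (Theorem 5.5). From a fixed initial configuration, a set of runs has a decidable theory only if its width is bounded (Theorem 5.6). For the original model and logic of [1], we obtain a characterisation of the systems with a decidable theory (Corollary 5.7).

The use of tree-width as an under-approximation is due to Madhusudan and Parlato [17], and the converse rests on a theorem of Seese [20]. The new difficulty is to recover the database from the graph. In a DMS, a fact holds if it was inserted and has not been deleted since. After bulk updates, its truth value is the output of a circuit of unbounded depth. The nodes of this circuit are indexed by a time and a tuple, so monadic quantifiers cannot simply guess their values. We turn the circuit into a game played backwards in time. We then prove that the value of a finite game played along a definable linear order in a tree is MSO-definable (Lemma 6.2).

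## 2 Preliminaries

**Databases.** Fix a countably infinite set $\Delta$ of data values. A schema $\mathcal R$ is a finite set of relation names with arities, where arity $0$ is allowed. An instance $I$ is a finite set of facts $R(\bar e)$ over $\Delta$, and $\mathrm{adom}(I)$ is the set of values occurring in it. A *configuration* is a pair $\langle I,H\rangle$ with $H$ finite and $\mathrm{adom}(I)\subseteq H\subseteq\Delta$. As in [1], the history set $H$ holds the values seen so far.

**Queries.** A *query* is a monadic second-order (MSO) formula over $\mathcal R$ and equality whose free variables are first-order. In $\langle I,H\rangle$ its quantifiers range over $H$ and its subsets. Membership in $\mathrm{adom}(I)$ is first-order definable, so active-domain queries are a special case.

**Tree-width.** A tree decomposition of a possibly infinite graph assigns a bag of vertices to each node of a tree. Every edge must lie in some bag, and the bags containing a given vertex must form a nonempty connected set. The graph has tree-width at most $k$ if bags of size at most $k+1$ suffice. The tree-width of a structure is that of its Gaifman graph, which joins distinct elements occurring in a common tuple.

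**Fact 1.**

(a) A graph has tree-width at most $k$ if all its finite subgraphs do (Thomas; see [14]).

(b) From $k$ one can compute finitely many finite graphs such that a finite graph has tree-width at most $k$ exactly when it has none of them as a minor [16, 4].

(c) If a class of finite graphs has a decidable theory in MSO with quantification over sets of vertices and sets of edges, then it has bounded tree-width [20].

**Trees.** For a finite alphabet $\Gamma$, a *$\Gamma$-tree* is a labelling of $\{0,1\}^*$ by $\Gamma$. MSO over trees has the two successor relations and the labels. It can express the ancestor order and, by König's lemma, finiteness of a set.

**Fact 2** (Rabin [18]). Satisfiability of MSO over $\Gamma$-trees is decidable. MSO formulae, with free variables coded in the labels, can be effectively translated into nondeterministic automata on infinite trees, and conversely.

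For an automaton $\mathcal A$, the *$\mathcal A$-type* of a tree is the set of states from which $\mathcal A$ accepts it. The acceptance condition ignores finite prefixes of branches. Hence the type of a tree is a computable function of its root label and the types of its two immediate subtrees. In particular, replacing one subtree by another of the same type preserves acceptance.

## 3 Framework

A *bulk DMS* $\mathcal S$ consists of a schema $\mathcal R$, a *level* in $\mathbb N$ for each relation, and finitely many actions $\alpha=\langle\bar u,\bar v,G,(U_R)_{R\in\mathcal R}\rangle$, where:

- $\bar u$ and $\bar v$ are disjoint lists of *parameters* and *fresh variables*;
- the *guard* $G$ is a query with free variables among $\bar u$;
- for $R$ of arity $r$, the *update* $U_R$ is a query with free variables among $z_1,\dots,z_r,\bar u,\bar v$.

The system is *stratified* if every $U_R$ is a Boolean combination of

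- atoms $R'(\bar w)$, where $R'$ has the same level as $R$; and
- *side queries*, which are arbitrary queries mentioning only relations of lower level than $R$.

Equalities count as side queries. Thus a system with quantifier-free updates is stratified with a single level. Guards are never restricted.

**Execution semantics.** Let $\sigma$ map $\bar u$ into $H$, and map $\bar v$ injectively into $\Delta\setminus H$. If $\langle I,H\rangle,\sigma\models G$, there is a step $\langle I,H\rangle\xrightarrow{\alpha:\sigma}\langle I',H'\rangle$ with
$$H'=H\cup\sigma(\bar v),\qquad I'=\{R(\bar e)\mid \bar e\text{ is a tuple over }H'\text{ and }\langle I,H'\rangle,\sigma\models U_R(\bar e)\}.$$
Note that updated tuples range over the history set, which may be larger than the active domain.

A *run* is an infinite sequence
$$\rho=\langle I_0,H_0\rangle\xrightarrow{\alpha_0:\sigma_0}\langle I_1,H_1\rangle\xrightarrow{\alpha_1:\sigma_1}\cdots$$
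starting in any configuration. Put $D=\bigcup_tH_t$. Let $p_{t,i}$ be the value under $\sigma_t$ of the $i$-th variable in the list $\bar u\bar v$ of $\alpha_t$. Step $t$ *accesses* these values, which form a set $A_t$, and it *creates* the values of its fresh variables. Throughout, $m$ and $\eta$ are the largest numbers of variables and of fresh variables of an action.

**Ordinary DMS.** An action of [1] has a first-order active-domain guard, a set $\mathit{Del}$ of atoms over $\bar u$, and a set $\mathit{Add}$ of atoms over $\bar u\bar v$ in which every fresh variable occurs. Its parameters must be active, and runs start in a fixed configuration with $H_0=\emptyset$. We call these systems *ordinary*. To view one as a stratified bulk DMS, relativise each guard to the active domain, require in the guard that the parameters are active, and put
$$U_R(\bar z)=\Big(R(\bar z)\wedge\bigwedge_{R(\bar w)\in \mathit{Del}}\bar z\ne\bar w\Big)\vee\bigvee_{R(\bar w)\in \mathit{Add}}\bar z=\bar w .$$
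Our runs are then the extended runs of [1].

**Example 3.1.** The following system extends the warehouse of [1, Appendix F.4]. It starts in the empty configuration. Relations that are not mentioned stay unchanged.

- $\mathsf{add}$ has fresh variable $v$, guard $\neg\exists y\,\mathit{Open}(y)$, and updates
$$\mathit{Todo}(z):=\mathit{Todo}(z)\vee z=v,\qquad \mathit{Before}(z_1,z_2):=\mathit{Before}(z_1,z_2)\vee(\mathit{Todo}(z_1)\wedge z_2=v).$$
- $\mathsf{order}$ has fresh variable $v$ and the same guard. It copies $\mathit{Todo}$ to $\mathit{Open}$, empties $\mathit{Todo}$, and sets
$$\mathit{InOrder}(z_1,z_2):=\mathit{InOrder}(z_1,z_2)\vee(\mathit{Todo}(z_1)\wedge z_2=v).$$
- $\mathsf{ship}$ has parameter $u$ and guard $\mathit{Open}(u)\wedge\neg\exists y\,(\mathit{Open}(y)\wedge \mathit{Before}(y,u))$. It removes $u$ from $\mathit{Open}$.

So products are ordered in batches of any size and shipped in order of arrival.

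**Example 3.2.** A relation may be rewritten from several of its own entries. The update
$$T(z_1,z_2):=T(z_1,z_2)\vee(T(z_1,u_1)\wedge T(u_2,z_2))$$
maintains a reflexive transitive closure when an edge $(u_1,u_2)$ is inserted. If $\mathit{Late}$ has a higher level than the relations of Example 3.1, then
$$\mathit{Late}(z):=\mathit{Late}(z)\vee\exists y\,(\mathit{InOrder}(y,z)\wedge \mathit{Open}(y))$$
is also stratified.

## 4 MSO logic for bulk DMS: MSO-D

**Syntax.** We use position variables $x,y$, data variables $u,u'$, and set variables $X$ and $U$ of the two sorts. The formulae of MSO-D are built from the atoms
$$x<y,\quad x\in X,\quad u=u',\quad u\in U,\quad R(\bar u)@x,\quad H(u)@x,\quad \alpha(x),\quad P_i(x,u)$$
by Boolean connectives and quantifiers over all four kinds of variables.

**Semantics.** On a run, positions range over $\mathbb N$ and data variables over $D$. The last four atoms mean $R(\bar u)\in I_x$, $u\in H_x$, $\alpha_x=\alpha$ and $p_{x,i}=u$.

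For a query $Q$, let $Q@x$ be obtained by relativising its quantifiers to $H_x$ and evaluating its relational atoms at $x$. The logic MSO-FO of [1] has atoms $x<y$, $x\in X$ and $Q@x$ for first-order active-domain $Q$. It quantifies over positions, sets of positions, and single values of $\bigcup_t\mathrm{adom}(I_t)$. It is therefore a fragment of MSO-D.

The *theory* of a set of runs is the set of sentences true in all of them. Without a restriction on runs, model checking is undecidable already for ordinary DMS and MSO-FO [1, Theorem 4.1].

## 5 Width-boundedness

**Traces.** The *trace* of a run is the structure with universe $\mathbb N\uplus D$ and the following relations:

- the set $\mathbb N$ and its successor relation;
- the set $\{t\mid\alpha_t=\alpha\}$, for each action $\alpha$;
- the relation $P_i=\{(t,p_{t,i})\mid p_{t,i}\text{ is defined}\}$, for $i\le m$;
- the set $H_0$ and the relations of $I_0$, where a true proposition is recorded by a marker at position $0$.

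The *width* of the run is the tree-width of its trace. The instances $I_1,I_2,\dots$ are not part of the trace.

**Example 5.1.** A run of Example 3.1 consists of rounds $\mathsf{add}^n\,\mathsf{order}\,\mathsf{ship}^n$, possibly ending with $\mathsf{add}^\omega$. Within a round, the $i$-th $\mathsf{add}$ and the $i$-th $\mathsf{ship}$ access the same product. Deleting the $\mathsf{order}$ position leaves a subdivided ladder and an isolated vertex, so a round has tree-width at most 3. Consecutive rounds are joined by a single edge. Hence all runs have width at most 3. Their databases have unbounded tree-width, since $\mathit{Before}$ linearly orders each batch.

**Width-bounded model checking.**

| Problem | Width-Bounded-MC |
|---|---|
| Input | A stratified bulk DMS $\mathcal S$, an MSO-D sentence $\phi$, a number $k$. |
| Question | Does every run of $\mathcal S$ of width at most $k$ satisfy $\phi$? |

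**Theorem 5.1.** *Width-Bounded-MC is decidable.*

The proof occupies Section 6. The question ranges over all initial configurations, whose facts count towards the width. To impose a query $\theta$ on the initial configuration, check $\theta@0\Rightarrow\phi$. In particular, one can fix it up to isomorphism.

**Comparison with recency.** Consider a run with $H_0=\emptyset$. A value created at step $s$ is *live* at time $t>s$ if it belongs to $\mathrm{adom}(I_r)$ for all $s<r\le t$. Among the pairs $(r,i)$ with $r<t$ and $p_{r,i}=e$, the lexicographically least is the *creation rank* of $e$ at time $t$, and the greatest is its *access rank*.

The run is *$b$-creation-bounded* if, for every $t$, the parameter values of step $t$ are among the $b$ live values of highest creation rank at time $t$. We define *$b$-access-bounded* runs in the same way.

In an ordinary DMS the live values are exactly the active ones, so the $b$-creation-bounded runs are the $b$-recency-bounded runs of [1]. The two notions differ. A run that keeps attaching fresh orders to one customer is 2-access-bounded, but is not $b$-creation-bounded for any $b$. No bound of either kind covers all runs of Example 3.1.

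Let $W=(W_t)_{t\in\mathbb N}$ be a sequence of subsets of $D$. Define a graph $O(W)$ on $\mathbb N$ as follows. It has all edges $\{t,t+1\}$. It also joins $s<t$ whenever some value lies in $W_s\cap W_t$ and in no $W_r$ with $s<r<t$.

**Lemma 5.2.** *Suppose that $A_t\subseteq W_t$ and $|W_t|\le w$ for all $t$, and that $O(W)$ has tree-width at most $d$. Then the run has width less than $(w+1)(d+1)+|H_0|$.*

*Proof.* Take a decomposition of $O(W)$ of width at most $d$. Add to every bag the set $H_0$, and the set $W_t$ for each position $t$ in the bag. This covers all edges of the Gaifman graph of the trace. For $e\in D\setminus H_0$, the set $\{t\mid e\in W_t\}$ is nonempty and connected in $O(W)$. So the bags containing $e$ form a nonempty connected set. ∎

**Proposition 5.3.** *A $b$-creation-bounded or $b$-access-bounded run has width less than $3(b+\eta+1)$.*

*Proof.* Use the relevant rank. Let $W_t$ consist of the $b$ highest live values at time $t$ (all of them, if there are fewer) and the values created at step $t$. Then $A_t\subseteq W_t$ and $|W_t|\le b+\eta$.

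We claim that no two edges of $O(W)$ cross. Suppose that $s<s'<t<t'$, where the edge $\{s,t\}$ is witnessed by $e$ and the edge $\{s',t'\}$ by $f$. Since $e\in W_s\cap W_t$, it is among the $b$ highest live values at time $t$, and it is also live at time $s'$. Similarly, $f$ is live at time $t'$, and hence at time $t$.

The value $e$ is not accessed at steps $s',\dots,t-1$, so it has the same rank at times $s'$ and $t$. Since $f\in W_{s'}$ and $e\notin W_{s'}$, either $f$ outranks $e$ at time $s'$, or $f$ is created at step $s'$. Ranks never decrease, so in both cases $f$ outranks $e$ at time $t$. Hence $f\in W_t$, contradicting the choice of $f$.

Thus every finite subgraph of $O(W)$ is outerplanar and has tree-width at most 2. Apply Fact 1(a) and Lemma 5.2. ∎

**Corollary 5.4.** *Given a stratified bulk DMS, an MSO-D sentence $\phi$ and a number $b$, it is decidable whether all $b$-creation-bounded runs satisfy $\phi$. The same holds for $b$-access-bounded runs.*

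*Proof.* Liveness and comparison of ranks are MSO-D definable. So each of the two conditions, including $H_0=\emptyset$, is expressed by a computable sentence $\beta$. Apply Theorem 5.1 to $\beta\Rightarrow\phi$ with $k=3(b+\eta+1)$. ∎

The main theorem of [1] is the first statement, for ordinary DMS and MSO-FO.

**Limits of decidability.** The next two theorems show that neither hypothesis of Theorem 5.1 can be removed. They and their corollaries are proved in the appendices.

**Theorem 5.5.** *Without stratification, propositional reachability is undecidable. This holds even for systems that start with $H_0=\emptyset$, have no parameters, have only runs of width 1, and use first-order updates with at most one quantifier each.*

**Theorem 5.6.** *Let $\mathcal U$ be any set of runs of a bulk DMS from a fixed configuration. If the MSO-D theory of $\mathcal U$ is decidable, then $\mathcal U$ has bounded width.*

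Hence the set of all runs of a stratified system from a fixed configuration has a decidable theory exactly when it has bounded width. There is a similar statement entirely in the terms of [1]. The *change graph* of a run has vertex set $\mathbb N\uplus D$. It joins $t$ to $t+1$ and to every value occurring in the symmetric difference of $I_t$ and $I_{t+1}$.

**Corollary 5.7.** *The runs of an ordinary DMS have a decidable MSO-FO theory if and only if their change graphs have bounded tree-width.*

A system is *deadlock-free* from a configuration $c_0$ if every configuration reachable from $c_0$ has a successor. For such systems one can test whether the under-approximation is exact.

**Corollary 5.8.** *For stratified systems that are deadlock-free from a given $c_0$, it is decidable whether all runs from $c_0$ have width at most a given $k$. Consequently, one algorithm solves unrestricted model checking for every such system whose runs from $c_0$ have a decidable MSO-D theory, without being given a bound.*

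## 6 Decidability of Width-Bounded Model Checking

We reduce the problem to satisfiability of MSO over trees. Section 6.1 encodes traces as trees. Section 6.2 proves a closure property of MSO, which Section 6.3 uses to define the databases inside an encoding. Section 6.4 translates the guards and the specification. Fix $\mathcal S$, $\phi$ and $k$.

### 6.1 Encoding a trace as a tree

We use a standard encoding of structures of bounded tree-width; compare [9]. A letter of $\Gamma$ consists of at most one *slot* from $\{0,\dots,k\}$ and a set of expressions $S(i_1,\dots,i_r)$. Here $S$ is a relation symbol of traces, of arity $r$, and the $i_j$ are slots.

In a $\Gamma$-tree $\mathcal T$, let $n^i$ be the nearest ancestor of the node $n$, possibly $n$ itself, that carries slot $i$. The universe of the structure $\mathrm{str}(\mathcal T)$ is the set of nodes carrying a slot. Its facts are the tuples $S(n^{i_1},\dots,n^{i_r})$ such that the label of $n$ contains $S(i_1,\dots,i_r)$ and all these ancestors exist. The universe and the relations are MSO-definable in $\mathcal T$.

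**Lemma 6.1.** *Up to isomorphism, the structures $\mathrm{str}(\mathcal T)$ are exactly the countable structures of tree-width at most $k$ over the signature of traces.*

*Proof.* The bags $\{n^i\mid i\le k,\ n^i\text{ exists}\}$ form a tree decomposition of $\mathrm{str}(\mathcal T)$.

Conversely, take a decomposition of width at most $k$ of a countable structure. Every fact is a clique in the Gaifman graph, so it lies in a bag. Keep a countable subtree that covers all elements and facts, and add a root with an empty bag. Replace each node by a possibly infinite path of copies, so that every node has at most two children. Subdivide edges so that each bag has at most one element absent from its parent's bag. Complete the tree with empty bags.

Going down from the root, give each new element a slot unused by the other elements of its bag, and write this slot at the node where the element is new. If an element with slot $i$ lies in the bag of $n$, then it is new at $n^i$. Finally, record each fact at a node whose bag contains it. ∎

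**Candidates.** Call a structure over the signature of traces a *candidate* if it satisfies the following conditions. Its elements other than positions are called data.

1. The successor relation relates only positions, and makes them isomorphic to $(\mathbb N,+1)$. The action predicates partition the positions.
2. If $\alpha_t$ has an $i$-th variable, then $P_i$ relates $t$ to exactly one datum $p_{t,i}$. It contains no other pairs.
3. $H_0$ is a finite set of data, the relations of $I_0$ are over $H_0$, and markers of propositions occur only at position $0$.
4. Each datum outside $H_0$ equals $p_{t,i}$ for exactly one pair $(t,i)$ denoting a fresh variable. No datum in $H_0$ equals such a $p_{t,i}$.
5. The parameter values at $t$ lie in the set $H_t$, which consists of $H_0$ and the data created before $t$.

An MSO sentence $\mathrm{Cand}$ expresses that $\mathrm{str}(\mathcal T)$ is a candidate. The order on positions and the relation $e\in H_t$ are then MSO-definable.

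A candidate determines instances $I_0,I_1,\dots$ by applying the updates and ignoring the guards. After renaming its data into $\Delta$, it is the trace of a run exactly when all guards hold along this sequence. So it remains to define $I_t$ in the tree.

### 6.2 Eliminating iterated gates

Let $C$ and $V$ be finite nonempty sets of *choices* and *values*. A *gate* is a map $g:V^C\to V$. Let $(Y,\prec)$ be a finite linear order with a gate $g_y$ at each element, and let $F:C^Y\to V$.

We define a value $\mathbf G_YF\in V$, also written $\mathbf G_Y\,c.\,F(c)$. If $Y$ is empty, it is the only value of $F$. Otherwise, let $y$ be the least element, let $F_d$ be $F$ with the choice at $y$ fixed to $d$, and put
$$\mathbf G_YF=g_y\big((\mathbf G_{Y\setminus\{y\}}F_d)_{d\in C}\big).$$
For Boolean values and the gates $\vee$ and $\wedge$, this gives the winner of a game in which two players make choices along $Y$. If $Y$ is an interval $B$ followed by an interval $B'$, induction on $|B|$ gives
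$$\mathbf G_YF=\mathbf G_B\,c.\ \mathbf G_{B'}\,c'.\ F(cc').\tag{1}$$

Now consider MSO formulae over trees that describe such data:

- a formula defining a set $Y$ of nodes;
- a formula $y\prec y'$;
- for each gate $g$, a formula expressing $g_y=g$;
- for each $\nu\in V$, a formula $\varphi_\nu((X_d)_{d\in C})$.

Call a tree *suitable* if $Y$ is finite, $\prec$ linearly orders $Y$, each $y\in Y$ has exactly one gate, and for each $c\in C^Y$ exactly one $\varphi_\nu$ holds of the sets $X_d=c^{-1}(d)$. We then write $F(c)=\nu$.

**Lemma 6.2.** *From these formulae one can compute MSO formulae $\chi_\nu$, for $\nu\in V$, such that a suitable tree satisfies $\chi_\nu$ if and only if $\mathbf G_YF=\nu$. The given formulae may have additional free variables, which are then free in $\chi_\nu$.*

The number of gates is unbounded, and the order $\prec$ need not follow the tree. The proof shows that the order enters each subtree boundedly often, and summarises the subtree by a functional with one level for each visit.

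*Proof.* Absorb the additional free variables into the labels, and consider a suitable tree.

**Blocks.** A *block* of $Z\subseteq Y$ is a maximal nonempty interval of $(Y,\prec)$ contained in $Z$. Let $Y_n$ be the set of elements of $Y$ in the subtree at $n$. Let $\mathcal B$ be an automaton for the formula $\prec$, and let $\kappa$ be the number of sets of its states.

Every $Y_n$ has at most $\kappa$ blocks. Indeed, let $y\prec y''$ lie in different blocks. Then $y\prec y'\prec y''$ for some $y'\in Y\setminus Y_n$. Mark $y'$ as the second argument of $\prec$. The automaton accepts if $y$ is marked as the first argument, and rejects if $y''$ is. So these two markings of the subtree at $n$ have different $\mathcal B$-types. Representatives of distinct blocks therefore give pairwise distinct types.

**Summaries.** For a finite set $T$, let $K(T)$ be the finite set of all maps $V^T\to V$. Let $Z\subseteq Y$ have blocks $B_1\prec\dots\prec B_r$, and let $\tau:C^Z\to T$. For choices $c_j\in C^{B_j}$, define $\tau[c_1\cdots c_i]\in K^{r-i}(T)$ by downward induction on $i$:
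$$\tau[c_1\cdots c_r]=\tau(c_1\cdots c_r),\qquad \tau[c_1\cdots c_{i-1}](f)=\mathbf G_{B_i}\,c_i.\ f(\tau[c_1\cdots c_i]).\tag{2}$$
Here $f$ ranges over the maps $K^{r-i}(T)\to V$. We call $\tau[\,]\in K^r(T)$ the *summary* of $\tau$.

Let $\mathcal A$ be the disjoint union of automata for the formulae $\varphi_\nu$. From now on, $T$ is the set of all sets of states of $\mathcal A$. For a node $n$ and $c\in C^{Y_n}$, let $\tau_n(c)$ be the $\mathcal A$-type of the subtree at $n$ annotated with $c$. Put $s_n=\tau_n[\,]$. All these summaries lie in the computable finite set $\biguplus_{r\le\kappa}K^r(T)$.

The type of the whole annotated tree determines which $\varphi_\nu$ holds. So $F=o\circ\tau_\varepsilon$ for a computable map $o:T\to V$, where $\varepsilon$ is the root. If $Y$ is nonempty, it has one block, and $\mathbf G_YF=s_\varepsilon(o)$. If $Y$ is empty, then $\mathbf G_YF=o(s_\varepsilon)$. It therefore suffices to define the summaries.

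**Composition.** Fix a node $n$. Split $Y_n$ into the three parts
$$Z_1=Y\cap\{n\},\qquad Z_2=Y_{n0},\qquad Z_3=Y_{n1}.$$
Let $\tau^1$ map a choice on $Z_1$ to the annotated label of $n$, and put $\tau^2=\tau_{n0}$ and $\tau^3=\tau_{n1}$. Write $c^j$ for the restriction of a choice $c$ to $Z_j$. Types compose, so there is a computable map $\delta$ with
$$\tau_n(c)=\delta\big(\tau^1(c^1),\tau^2(c^2),\tau^3(c^3)\big).$$

List the blocks of all three parts as $E_1\prec\dots\prec E_p$, where $p\le2\kappa+1$. The blocks of $Y_n$ have the form
$$B_i=E_{q_{i-1}+1}\cup\dots\cup E_{q_i},\qquad 0=q_0<\dots<q_r=p.$$
The *pattern* of $n$ records the numbers $q_i$ and the part to which each $E_q$ belongs. There are finitely many patterns. Each is first-order definable from $Y$, $\prec$, the successors and the ancestor order.

For a choice $c$ on $E_1\cup\dots\cup E_q$, put
$$w_q(c)=\big(\tau^1[c^1],\ \tau^2[c^2],\ \tau^3[c^3]\big).$$
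This is defined because each $c^j$ covers an initial sequence of the blocks of $Z_j$. The triple lies in a finite product set $\Omega_q$ determined by the pattern.

For $h:\Omega_q\to V$, define $\Phi_qh:\Omega_{q-1}\to V$ as follows. If $E_q$ belongs to $Z_2$, put
$$(\Phi_qh)(a_1,a_2,a_3)=a_2\big(\xi\mapsto h(a_1,\xi,a_3)\big).$$
If it belongs to $Z_1$ or $Z_3$, use the first or third coordinate in the same way. A choice on $E_q$ changes only the coordinate of its own part. Hence (2) gives, for every choice $c$ on $E_1\cup\dots\cup E_{q-1}$,
$$\mathbf G_{E_q}\,c'.\ h(w_q(cc'))=(\Phi_qh)(w_{q-1}(c)).\tag{3}$$

Define maps $M_i:\Omega_{q_i}\to K^{r-i}(T)$ by
$$M_r=\delta,\qquad M_{i-1}(w)(f)=\big(\Phi_{q_{i-1}+1}\cdots\Phi_{q_i}(f\circ M_i)\big)(w).$$
They are computable from the pattern. We claim that $\tau_n[c]=M_i(w_{q_i}(c))$ for every choice $c$ on $B_1\cup\dots\cup B_i$.

For $i=r$ this is the composition of types. Assume it for $i$, and let $c$ be a choice on $B_1\cup\dots\cup B_{i-1}$. By (2),
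$$\tau_n[c](f)=\mathbf G_{B_i}\,c'.\ (f\circ M_i)(w_{q_i}(cc')).$$
Split $B_i$ into its intervals $E_q$ using (1), and apply (3) from the last interval to the first. The result is $M_{i-1}(w_{q_{i-1}}(c))(f)$, as claimed.

For $i=0$ we obtain
$$s_n=M_0(\tau^1[\,],s_{n0},s_{n1}).\tag{4}$$
Here $\tau^1[\,]$ is computable from the label of $n$, whether $n\in Y$, and the gate at $n$ if there is one.

**The formula.** The formula $\chi_\nu$ uses finitely many set variables to guess a summary at every node. It checks three conditions.

- If $Y_n=\emptyset$, the guess is the $\mathcal A$-type of the subtree at $n$ with all $X_d$ empty. This is expressible by Fact 2.
- If $Y_n\ne\emptyset$, the guesses satisfy (4) for the pattern of $n$.
- The guess at the root yields the value $\nu$.

Only finitely many nodes have $Y_n\neq\emptyset$. By induction from the bottom up on these nodes, the true summaries are the only guess satisfying the first two conditions. ∎

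### 6.3 Expressing the database in MSO

**Lemma 6.3.** *For every $R\in\mathcal R$ one can compute an MSO formula $\mathrm{Fact}_R(x,\bar z)$ with the following property. In every tree satisfying $\mathrm{Cand}$, the formula $\mathrm{Fact}_R(t,\bar e)$ holds if and only if $t$ is a position and $R(\bar e)\in I_t$.*

*Proof.* We use induction on the level. Let $\mathcal R_\ell$ be the set of relations of level $\ell$, and assume that the formulae for all lower levels are available. Let $a\ge1$ bound all arities. For a position $s$ and an $a$-tuple $\bar e$ of tree nodes, put
$$\mathrm{row}_s(\bar e)=\{R\in\mathcal R_\ell\mid R(e_1,\dots,e_r)\in I_s,\text{ where $r$ is the arity of }R\}.$$
The function $\mathrm{row}_0$ is definable, because $I_0$ is part of the trace. We must define $\mathrm{row}_t$.

**One step.** Let $\Pi$ be the set of maps $\pi:\{1,\dots,a\}\to\{1,\dots,a+m\}$. Let $\pi_s(\bar e)$ be the tuple whose $j$-th entry is entry number $\pi(j)$ of
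$$(e_1,\dots,e_a,\ p_{s,1},\dots,p_{s,m}).$$
An undefined $p_{s,i}$ is read here as the node $s$. Consider an atom $R'(\bar w)$ of level $\ell$ in a level-$\ell$ update of $\alpha_s$. With $\bar z=\bar e$, it holds at step $s$ exactly when $R'\in\mathrm{row}_s(\pi_s(\bar e))$, for a map $\pi$ determined by the atom and the action.

Let $\Psi$ be the finite set of the following formulae $\psi(x,\bar z)$.

- For each $j\le a$, the formula "$z_j\in H_{x+1}$".
- For each action $\alpha$ and each side query $Q$ of one of its level-$\ell$ updates, the formula "$\alpha_x=\alpha$, the $z_j$ free in $Q$ lie in $H_{x+1}$, and $\langle I_x,H_{x+1}\rangle,\sigma_x\models Q(\bar z)$".

These are MSO formulae over the tree. For the second kind, obtain $\sigma_x$ from the relations $P_i$, relativise the quantifiers of $Q$ to $H_{x+1}$, and replace its relational atoms by formulae $\mathrm{Fact}_{R'}(x,\cdot)$. By stratification, only lower levels occur in $Q$.

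Now put $C=\Pi\uplus\Psi$ and $V=2^{\mathcal R_\ell}\uplus\{\mathsf{true},\mathsf{false}\}$. Every level-$\ell$ update is a Boolean combination of level-$\ell$ atoms and side queries, and it is applied to the tuples over $H_{s+1}$. So for each action $\alpha$ we can compute a gate $g_\alpha$ such that
$$\mathrm{row}_{s+1}(\bar e)=g_{\alpha_s}\Big(\big(\mathrm{row}_s(\pi_s(\bar e))\big)_{\pi\in\Pi},\ \big(\psi(s,\bar e)\big)_{\psi\in\Psi}\Big).\tag{5}$$
This constrains $g_\alpha$ only on inputs whose $\Pi$-entries are subsets of $\mathcal R_\ell$. Since $\Pi\ne\emptyset$, we may also require that $g_\alpha$ maps the constant input $\mathsf{true}$ to $\mathsf{true}$, and the constant input $\mathsf{false}$ to $\mathsf{false}$.

**All steps.** Fix a position $t$ and a tuple $\bar e$. Let $Y=\{t-1,\dots,0\}$, in *decreasing* order, with gate $g_{\alpha_s}$ at $s$. A choice $c\in C^Y$ determines tuples $\bar e^{\,t}=\bar e$ and
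$$\bar e^{\,s}=\begin{cases}\pi_s(\bar e^{\,s+1})&\text{if }c(s)=\pi\in\Pi,\\ \bar e^{\,s+1}&\text{if }c(s)\in\Psi.\end{cases}$$
If all choices lie in $\Pi$, put $F(c)=\mathrm{row}_0(\bar e^{\,0})$. Otherwise, let $s$ be the largest position with $c(s)\in\Psi$, say $c(s)=\psi$. Then let $F(c)$ be the truth value of $\psi(s,\bar e^{\,s+1})$. We claim that
$$\mathbf G_YF=\mathrm{row}_t(\bar e).\tag{6}$$

For $0\le s\le t$ and a choice $c$ on $\{t-1,\dots,s\}$, put
$$\mathrm{val}_s(c)=\mathbf G_{\{s-1,\dots,0\}}\,c'.\ F(cc').$$
If $c$ uses an element of $\Psi$, then $F$ has the same truth value on all extensions of $c$. The gates preserve constant truth values, so this value is $\mathrm{val}_s(c)$.

If $c$ uses only $\Pi$, we show by induction on $s$ that $\mathrm{val}_s(c)=\mathrm{row}_s(\bar e^{\,s})$. For $s=0$ this is the definition of $F$. For the induction step,
$$\mathrm{val}_{s+1}(c)=g_{\alpha_s}\big((\mathrm{val}_s(cd))_{d\in C}\big).$$
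The entry for $d=\pi$ is $\mathrm{row}_s(\pi_s(\bar e^{\,s+1}))$, by the induction hypothesis. The entry for $d=\psi$ is $\psi(s,\bar e^{\,s+1})$, by the preceding paragraph. Hence (5) gives $\mathrm{row}_{s+1}(\bar e^{\,s+1})$. Taking $s=t$ proves (6).

**Definability.** The set $Y$, its order and its gates are definable from $t$. To define $F$, it suffices to express $e^s_j=n$, given $t$, $\bar e$ and the sets coding $c$. Fix a node $n$ and put $N_j=\{s\le t\mid e^s_j=n\}$. Then $N_1,\dots,N_a$ are the unique subsets of $\{0,\dots,t\}$ satisfying the following conditions for all $j$ and all $s<t$.

- $t\in N_j$ if and only if $e_j=n$.
- If $c(s)\in\Psi$, then $s\in N_j$ if and only if $s+1\in N_j$.
- If $c(s)=\pi$ and $\pi(j)\le a$, then $s\in N_j$ if and only if $s+1\in N_{\pi(j)}$.
- If $c(s)=\pi$ and $\pi(j)=a+i$, then $s\in N_j$ if and only if $p_{s,i}=n$.

These conditions are expressible in MSO. Hence so is $F(c)=\nu$, for each $\nu\in V$.

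Apply Lemma 6.2, with free variables $x,\bar z$ standing for $t,\bar e$. By (6), the resulting formula $\chi_\nu(x,\bar z)$ expresses $\mathrm{row}_x(\bar z)=\nu$ whenever $x$ is a position. For $R\in\mathcal R_\ell$ of arity $r$, put
$$\mathrm{Fact}_R(x,z_1,\dots,z_r)=\text{“$x$ is a position”}\wedge\exists z_{r+1}\cdots\exists z_a\bigvee_{R\in\nu\subseteq\mathcal R_\ell}\chi_\nu(x,\bar z).$$
This completes the induction. ∎

### 6.4 Concluding the reduction

For an MSO-D formula $\theta$, define a formula $\lfloor\theta\rfloor$ over trees as follows. Relativise each quantifier to the positions or the data of $\mathrm{str}(\mathcal T)$, according to its sort. Replace $R(\bar u)@x$ by $\mathrm{Fact}_R(x,\bar u)$. Replace the other atoms by their definitions from Section 6.1.

By Lemma 6.3 and induction on $\theta$, a tree satisfying $\mathrm{Cand}$ satisfies $\lfloor\theta\rfloor$ exactly when the sequence of configurations and steps that it determines satisfies $\theta$. Put
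$$\mathrm{Valid}=\mathrm{Cand}\wedge\Big\lfloor\forall x\bigwedge_\alpha\forall\bar u\,\Big(\alpha(x)\wedge\bigwedge_iP_i(x,u_i)\Rightarrow G_\alpha(\bar u)@x\Big)\Big\rfloor,$$
where $\bar u$ and $G_\alpha$ are the parameters and the guard of $\alpha$.

By Lemma 6.1, the trees satisfying $\mathrm{Valid}$ encode exactly the runs of width at most $k$, up to renaming of data. Renaming preserves MSO-D sentences. Hence all these runs satisfy $\phi$ if and only if
$$\mathrm{Valid}\wedge\neg\lfloor\phi\rfloor$$
is unsatisfiable. This sentence is computable from $\mathcal S$, $\phi$ and $k$, so Fact 2 completes the proof of Theorem 5.1. ∎

## 7 Related Work

The closest work is [1]. We take from it the model, the logic, and the plan of expressing both the valid encodings and the specification in a decidable MSO theory. Later work classified the complexity of reachability for DMS under restrictions on schemas and guards [2]. For an extension with ordered numerical attributes, recency-bounded reachability is ExpTime-complete, while LTL model checking is undecidable [3]. We do not treat such attributes.

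Madhusudan and Parlato [17] explained many decidability results for stacks and queues by the tree-width of runs, and split-width [10] serves a similar purpose. The encoding of Section 6.1 and the use of Seese's theorem belong to this tradition. For ordinary DMS, that method and the "inserted and not deleted since" formula of [1] would suffice for Theorem 5.1. Bulk updates require Lemmas 6.2 and 6.3.

Quantifier-free updates with parameters are those of the dynamic complexity class DynProp [13]. Static analysis of dynamic programs is undecidable except under strong restrictions [19]. Bulk updates also occur in array-based models of data-aware processes, where safety is decidable under locality conditions [7]. Our result covers all MSO-D properties and unrestricted guards, but only on runs of bounded width.

Games with MSO winning conditions along the natural order of a word go back to Büchi and Landweber [6]; see [15] for recent work on related quantifiers. In Lemma 6.2 the play is finite, but it follows any definable order on nodes of a tree. Summaries with one level per quantifier block appear in algorithms for quantified constraints of bounded tree-width [8]. In our proof a level corresponds to a visit to a subtree, during which the quantifiers may alternate without bound. Viewing elements of $K(T)$ as generalised quantifiers, and games as their iterated products, follows Escardó and Oliva [12].

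## 8 Conclusion

We have shown that stratified bulk updates can be verified against MSO over time and data on all runs of bounded width. This includes the recency-bounded theorem of [1] and its variant for most recently accessed values. From a fixed initial configuration, every set of runs with a decidable MSO-D theory lies within some width bound.

The procedure is non-elementary. This is unavoidable for a logic containing MSO over infinite words. We have not addressed the question, also raised in [1], of elementary procedures for weaker temporal logics.

## A Undecidability without Stratification

*Proof of Theorem 5.5.* We reduce from control-state reachability for two-counter machines. The schema has propositions for the control states and for initialisation, a binary relation $\mathit{Next}$, and unary relations $\mathit{Last}$, $\mathit{Zero}$, $C_1$ and $C_2$.

Every action has no parameters and one fresh variable $v$, which it appends to a list:
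$$\mathit{Next}(z_1,z_2):=\mathit{Next}(z_1,z_2)\vee(\mathit{Last}(z_1)\wedge z_2=v),\qquad \mathit{Last}(z):=(z=v).$$
Initially only one action is enabled, and it is never enabled again. It sets $\mathit{Zero}$, $C_1$ and $C_2$ to $\{v\}$ and enters the initial control state. From then on each $C_i$ is a singleton, whose distance from $\mathit{Zero}$ in the list is the value of counter $i$.

Each instruction becomes an action that tests and updates the control state, and acts as follows.

- An increment sets $C_i(z):=\exists y\,\big(C_i(y)\wedge(\mathit{Next}(y,z)\vee(\mathit{Last}(y)\wedge z=v))\big)$.
- A zero test has guard $\exists y\,(C_i(y)\wedge \mathit{Zero}(y))$.
- A decrement has the negation of this guard, and sets $C_i(z):=\exists y\,(C_i(y)\wedge \mathit{Next}(z,y))$.

One further action, always enabled after initialisation, only extends the list. So every finite execution extends to a run. A control state is reachable in the machine exactly when its proposition holds somewhere on a run.

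The Gaifman graph of every trace is a ray with one leaf attached to each position. It has tree-width 1. ∎

## B Necessity of Bounded Width

*Proof of Theorem 5.6.* For a run in $\mathcal U$, consider the graph $O(A)$ given by its sets $A_t$ of accessed values. Its degree is at most $d=2m+2$. Its edge relation is definable from the predicate $u\in A_x$, using the order on positions and first-order quantifiers.

Let $\mathcal K$ be the class of finite nonempty induced subgraphs of all these graphs. We reduce the MSO theory of $\mathcal K$, with edge sets, to the theory of $\mathcal U$.

A graph of degree at most $d$ has a vertex colouring $\lambda$ with $d^2+1$ colours in which distinct neighbours of a vertex get different colours. Given $\lambda$, vertex sets $X_1,\dots,X_{d^2+1}$ represent the set of edges $\{s,t\}$ with $s\in X_{\lambda(t)}$ or $t\in X_{\lambda(s)}$. Every set $E$ of edges is represented: let $X_j$ consist of the vertices joined by $E$ to a vertex of colour $j$. Single edges are represented by their endpoints.

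A set of positions is finite exactly when it is bounded. So a graph sentence $\theta$ translates effectively into an MSO-D sentence saying that, for every finite nonempty set of positions and every such colouring of the induced subgraph, this subgraph satisfies $\theta$. The translation holds throughout $\mathcal U$ exactly when $\theta$ holds throughout $\mathcal K$.

If the theory of $\mathcal U$ is decidable, then $\mathcal K$ has bounded tree-width by Fact 1(c). By Fact 1(a), so do the graphs $O(A)$. Since $H_0$ is fixed, Lemma 5.2 bounds the width of the runs. ∎

*Proof of Corollary 5.7.* We first modify the system so that each step accesses exactly the values occurring in the facts that it changes.

Consider an ordinary action with guard $Q$. Take any $\mathit{Del}'\subseteq\mathit{Del}$, and any $\mathit{Add}'\subseteq\mathit{Add}$ containing all atoms with a fresh variable. Let $\theta(\bar u)$ be a quantifier-free formula stating the following.

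- An atom of $\mathit{Del}$ lies in $\mathit{Del}'$ exactly when its instance is in the current database and is not the instance of any atom of $\mathit{Add}$ without fresh variables.
- An atom of $\mathit{Add}$ without fresh variables lies in $\mathit{Add}'$ exactly when its instance is not in the current database.

Form an action that deletes $\mathit{Del}'$ and adds $\mathit{Add}'$. Its parameters are those occurring in $\mathit{Del}'\cup\mathit{Add}'$. Its guard is $Q\wedge\theta$, with the remaining parameters existentially quantified over the active domain. Replace the original action by all actions of this form.

An original step from $I$ to $I'$ under $\sigma$ satisfies $\theta$ for exactly one pair $\mathit{Del}',\mathit{Add}'$. For that pair,
$$I\setminus I'=\sigma(\mathit{Del}'),\qquad I'\setminus I=\sigma(\mathit{Add}').$$
So the corresponding new action produces the same instance. Conversely, witnesses for a new guard give an original step with the same effect.

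The two systems therefore generate the same sequences of instances, and have the same MSO-FO theory and the same change graphs. In the new system, the Gaifman graph of a trace is the change graph of the run.

If these graphs have bounded tree-width, Theorem 5.1 decides the theory. For the converse, observe that $u\in A_x$ now says that $u$ occurs in a fact true at exactly one of the positions $x$ and $x+1$. This is expressible in MSO-FO. The proof of Theorem 5.6 uses only this predicate, the order, first-order quantifiers and sets of positions. It therefore applies to the MSO-FO theory. ∎

## C Testing Exactness of the Bound

*Proof of Corollary 5.8.* By deadlock-freeness there is a run from $c_0$, and every run has width at least 1. So assume $k\ge1$.

Add an idle action, which has no variables, is always enabled and changes nothing. The system remains stratified. A *padded run* is a finite execution of the original system from $c_0$, followed by idle steps forever. By the graph of a run we mean the Gaifman graph of its trace.

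By deadlock-freeness, the graph of a padded run consists of a finite subgraph of the graph of an original run and a ray joined to it by at most one edge. Conversely, every finite subgraph of the graph of an original run lies in the graph of a padded run. By Fact 1(a), all original runs from $c_0$ have width at most $k$ exactly when all padded runs do.

The width of the padded run of the empty execution can be computed directly. If it exceeds $k$, answer no. Otherwise, suppose that some padded run has width above $k$, and take one whose execution has least length $n\ge1$. Deleting position $n-1$ from its graph leaves a subgraph of the graph for the first $n-1$ steps, together with isolated vertices. Hence its width is at most $k+1$.

It therefore suffices to examine padded runs of width at most $k+1$. Being a padded run, up to renaming, is expressible in MSO-D. The graph of the run is definable, and so is the presence of a given finite minor, by quantifying over disjoint connected branch sets. Such a minor, if present, is already a minor of a finite subgraph. By Fact 1(a) and (b), we can thus compute a sentence saying "if the run is padded, then its width is at most $k$". Theorem 5.1, with bound $k+1$, decides it.

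For the last claim, apply this test for $k=1,2,\dots$. When it succeeds, apply Theorem 5.1 to the specification, with that bound and initial configuration $c_0$. The answer is then correct for all runs from $c_0$. By Theorem 5.6, the search terminates whenever their theory is decidable. ∎
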